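# THE EXACT WORST CASE RATE OF UNIFORM CONSISTENCY FOR KERNEL DENSITY ESTIMATORS IN ARBITRARY DIMENSION: GAUSSIAN, LAPLACE AND RELATED KERNELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $S_n(t)$ be the centered sum of $K((t-X_i)/a)$, $i\le n$, where the $X_i$ are i.i.d. in a Hilbert space of dimension $1\le d\le\infty$. Let $K$ be a scale mixture of Gaussian kernels, with a mild moment condition on the mixing law, such that $\log(1/K)$ is regularly varying with exponent $p\in(0,2]$. We show that the supremum of $E\sup_t|S_n(t)|$ over all laws with $\sup_tEK^2((t-X_1)/a)\le\sigma^2$ is asymptotic to
$$\sqrt{2n\sigma^2L},\qquad L=\ell+\tfrac12\min(d,p\ell)\log\ell,\qquad \ell=\log\sigma^{-2},$$
however $d$ varies with $n$, provided that $\sigma\to0$, $n\sigma^2/L\to\infty$ and $L/\log\log n\to\infty$. Thus, in high dimension the classical law of the logarithm acquires an iterated logarithm, and nothing worse. The same bound holds almost surely for regular bandwidths, and in infinite dimension it is attained by a fixed law. For the Gaussian kernel we also prove a non-asymptotic inequality with explicit constants, and a dimension free bound, with the best possible power of the logarithm, in which $\sigma$ is replaced by its local value at $t$.

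*MSC:* primary 62G07, 60F15; secondary 60E15, 62G20

*Keywords:* Kernel density estimators; Law of the logarithm; High dimension; Functional data

## 1. Introduction

Let $H$ be a separable real Hilbert space with norm $|\cdot|$ and dimension $d\in\{1,2,\dots,\infty\}$. Let $X,X_i$, $i\in\mathbf N$, be independent $H$-valued random variables with an arbitrary common law $P$. Given a kernel $K$ and a bandwidth $a>0$, set $K_t(x)=K((t-x)/a)$ and
$$S_n(t)=\sum_{i=1}^n\big(K_t(X_i)-EK_t(X)\big),\qquad \|S_n\|_\infty=\sup_{t\in H}|S_n(t)|.\tag{1.1}$$
If $H=\mathbf R^d$, then $S_n/(na^d)$ is the deviation $f_n-Ef_n$ of the kernel density estimator from its mean. If $d=\infty$ there is no Lebesgue density, but $S_n$ is still the basic stochastic term of kernel methods for functional data. The bias will not be considered. We write
$$F(t)=EK_t^2(X),\qquad \sigma^2(P,a)=\sup_{t\in H}F(t).\tag{1.2}$$

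Following work of Silverman [17], Stute [18], Einmahl and Mason [6] and, independently for $d=1$, Deheuvels [5], Giné and Guillou [8, Theorem 3.3] found the exact size of $\|S_n\|_\infty$. They assume a fixed finite $d$, a uniformly continuous density $f$, a regular compactly supported kernel and regular bandwidths $a_n$. Since in that case $\sigma_n^2:=\sigma^2(P,a_n)\sim a_n^d\|f\|_\infty\|K\|_2^2$, their theorem can be written as
$$\lim_{n\to\infty}\frac{\|S_n\|_\infty}{\sqrt{2n\sigma_n^2\log\sigma_n^{-2}}}=1\quad\text{a.s.}\tag{1.3}$$
In this form it mentions neither the density nor the dimension. We ask what remains of (1.3) when nothing is assumed about either.

The known methods do not answer this question. The inequalities in [8] depend on Vapnik–Červonenkis characteristics, which grow with $d$. So do the bounds of Kim, Shin, Rinaldo and Wasserman [11] for arbitrary laws, and the relative deviation bounds of Portier [14]. For functional data, uniform rates are available on subsets of controlled entropy (Ferraty, Laksaci, Tadj and Vieu [7]). Biroli and Mézard [1] let $d$ grow like $\log n$, but they work at a single point $t$. For positive definite kernels with $K(0)=1$, the usual Hilbert space embedding gives $E\|S_n\|_\infty\le\sqrt n$ in every dimension (see e.g. [10]), a bound that ignores $\sigma$. Operator Bernstein inequalities [13] apply to the Gaussian kernel, but their variance term involves $\sup_tEK_t(X)$, which in high dimension can be of order $\sigma$ instead of $\sigma^2$.

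We work with scale mixtures of Gaussian kernels. By Schoenberg [15], such mixtures are the continuous radial kernels that are positive definite in all dimensions. Our hypothesis, $(G_2)$ below, adds a moment condition and attaches to the kernel an exponent $p\in(0,2]$. This exponent is $2$ for the Gaussian kernel and $1$ for the Laplace and Matérn kernels. For small $\sigma>0$ put
$$\ell=\log\sigma^{-2},\qquad L=L(\sigma,d)=\ell+\tfrac12(d\wedge p\ell)\log\ell.\tag{1.4}$$
The main result, Theorem 3.3, is that
$$\sup_{P:\ \sigma(P,a)\le\sigma}E\|S_n\|_\infty\sim\sqrt{2n\sigma^2L}\tag{1.5}$$
if $\sigma\to0$, $n\sigma^2/L\to\infty$ and $L/\log\log n\to\infty$, with no restriction on $d$. For fixed $d$ these are the growth conditions of [8]. So the normalization in (1.3) describes the worst case precisely when $d=o(\ell/\log\ell)$, and the effect of the dimension saturates at $d=p\ell$. For $d=\infty$, every $P$, and bandwidths satisfying condition $(W)$ below, we obtain
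$$\limsup_{n\to\infty}\frac{\|S_n\|_\infty}{\sqrt{n\sigma_n^2\,\log\sigma_n^{-2}\,\log\log\sigma_n^{-2}}}\le\sqrt p\quad\text{a.s.},\tag{1.6}$$
with equality for a suitable $P$ and $\{a_n\}$. The correction to (1.3) is already present for the uniform law on a ball (Corollary 3.4). Some restriction on the kernel is necessary, since no bound of this kind holds for the Epanechnikov kernel (Remark 3.6).

Giné and Guillou also showed that (1.3) can fail if $S_n(t)$ is divided by $\sqrt{F(t)}$. Weighted versions in fixed dimension are due to Giné, Koltchinskii and Zinn [9]. In Section 4 we show, for the Gaussian kernel, that such a division costs at most a factor of order $\log(e/F(t))$ and an additive term of order $\log^2n$, for all $P$ and $d$. The order of this factor cannot be improved.

The upper bounds use neither covering numbers nor Talagrand's inequality. Instead, the Hilbert space embedding is applied to a high power of the Poissonized process. This leads to integrals of maximized likelihoods, of the kind introduced by Shtarkov [16], which we estimate by recursions modeled on the 'follow the leader' analysis of sequential prediction [2].

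## 2. The general upper bound

The hypotheses on the kernel are the following.

$(G_1)$ $K(x)=\int e^{-s|x|^2/2}\,d\nu(s)$, where $\nu$ is a probability measure on $(0,\infty)$ with $\int(s^\alpha+s^{-\alpha})\,d\nu(s)<\infty$ for some $\alpha>0$.

$(G_2)$ $K$ satisfies $(G_1)$, and $\log(1/K(x))$, as a function of $|x|$, is regularly varying at infinity with exponent $p>0$.

Condition $(G_2)$ holds for $e^{-|x|^p}$, $0<p\le2$ ($\nu$ is stable or degenerate), and for the Matérn kernels ($\nu$ is inverse gamma). By the Gaussian kernel we mean $e^{-|x|^2/2}$. Under $(G_1)$ we write
$$K^2(x)=\int e^{-b|x|^2}d\rho(b)=e^{-\psi(|x|^2)},$$
where $\rho$ is the law of the average of two independent variables with law $\nu$. The function $\psi$ is continuous and concave, and it increases from $0$ to $\infty$. Under $(G_2)$ it is regularly varying with exponent $p/2$, so that $p\le2$.

*In this section either $(G_2)$ holds, or only $(G_1)$ holds and $p$ is taken to be $2$ in (1.4).* When a single bandwidth is involved, we rescale $X$ and assume $a=1$ in the proofs.

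We first collect some elementary tools. For points $z_i\in H$ with weights $b_i>0$, total weight $B$ and barycenter $\bar z_b$, set $V_b(z)=\min_t\sum b_i|z_i-t|^2$. The subscript is omitted if all the weights are $1$. Then
$$\sum b_i|z_i-t|^2=V_b(z)+B|\bar z_b-t|^2,\tag{2.1}$$
and, for the union of two weighted families,
$$V_{(b,b')}(z,z')=V_b(z)+V_{b'}(z')+\frac{BB'}{B+B'}|\bar z_b-\bar z'_{b'}|^2.\tag{2.2}$$
For each $\beta>0$, positive definiteness provides a continuous map $\phi_\beta$ from $H$ into the unit sphere of a Hilbert space such that $\langle\phi_\beta(x),\phi_\beta(y)\rangle=e^{-\beta|x-y|^2/2}$.

Let $N$ be Poisson with mean $n$, independent of the sample. Set $\xi=\sum_{i\le N}\delta_{X_i}-nP$ and $Z(t)=\int K_t\,d\xi$. Since $K\ge0$, we have $Z\ge S_n$ on $\{N\ge n\}$ and $Z\le S_n$ on $\{N\le n\}$. Both events have probability at least $1/2$, because $n$ is a median of $N$. Conditioning on the sample, we get
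$$E\|S_n\|_\infty^{2k}\le2E\|Z\|_\infty^{2k}.\tag{2.3}$$

For bounded measurable $g$ on $H^{2k}$,
$$E\int g\,d\xi^{2k}=\sum_{\mathcal P}n^{|\mathcal P|}\int g_{\mathcal P}\,dP^{|\mathcal P|}.\tag{2.4}$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,2k\}$ without singletons, $|\mathcal P|\le k$ is the number of blocks, and $g_{\mathcal P}$ is obtained by identifying the variables in each block. For products of functions of one variable, (2.4) is the formula expressing moments by cumulants. The general case follows by a monotone class argument. Although $\xi$ is signed, the right side of (2.4) is monotone in $g$.

Likewise, $\sum_{\mathcal P}v^{|\mathcal P|}=E(N_v-v)^{2k}$ if $N_v$ is Poisson with mean $v$. We have $|y|^{2k}\le(2k/(e\theta))^{2k}e^{\theta|y|}$ and $Ee^{\theta|N_v-v|}\le2\exp\{v\theta^2/(2-2\theta/3)\}$ for $0<\theta<3$. Taking $1/\theta=\sqrt{v/(2k)}+1/3$ and $v=n\sigma^2$ gives
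$$\sum_{\mathcal P}(n\sigma^2)^{|\mathcal P|}\le2e^{-k}\Delta^{2k},\qquad\text{where }\Delta=\Delta(n,k,\sigma):=\sigma\sqrt{2nk}+\tfrac23k.\tag{2.5}$$

Finally, with $(b_i,z_i)$ i.i.d. with law $\rho\otimes P$, we define
$$M_r=E\exp\{-V_b(z_1,\dots,z_r)\},\qquad \Gamma_k=\max_{1\le r\le k}\sigma^{-2r}M_r.$$

The method is most transparent for the Gaussian kernel. There it gives an explicit bound with a polynomial prefactor, in the manner of Talagrand [19].

**THEOREM 2.1.** – *Let $K$ be the Gaussian kernel and let $\sigma(P,a)\le\sigma\le1$. Then, for all $d\le\infty$ and all integers $n,k\ge1$,*
$$E\|S_n\|_\infty^{2k}\le4\sigma^{-2}k^{(d/2)\wedge\ell}e^{-k}\Delta^{2k},\tag{2.6}$$
*and*
$$\Pr\Big\{\max_{j\le n}\|S_j\|_\infty\ge\sigma\sqrt{2nk}+\tfrac23k\Big\}\le4\sigma^{-2}k^{(d/2)\wedge\ell}e^{-k}.\tag{2.7}$$

*Proof.* – By (2.1),
$$Z(t)^k=\int e^{-V(x)/2}e^{-k|\bar x-t|^2/2}\,d\xi^k(x)=\langle\Theta,\phi_k(t)\rangle,\qquad\Theta:=\int e^{-V(x)/2}\phi_k(\bar x)\,d\xi^k(x).$$
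Hence $\|Z\|_\infty^{2k}\le\|\Theta\|^2=\int g\,d\xi^{2k}$, where, by (2.2),
$$g(x,y)=\exp\big\{-\tfrac12\big[V(x)+V(y)+k|\bar x-\bar y|^2\big]\big\}\le e^{-V(x,y)/2}.$$
If the $2k$ points $(x,y)$ consist of $z_1,\dots,z_r$, each repeated at least twice, then $V(x,y)\ge2V(z)$. Therefore (2.4) and (2.5) give
$$E\|Z\|_\infty^{2k}\le\sum_{\mathcal P}n^{|\mathcal P|}M_{|\mathcal P|}\le2\Gamma_ke^{-k}\Delta^{2k}.\tag{2.8}$$

If $d<\infty$, integrating the exponential of minus (2.1) in $t$, and using $\int F=\pi^{d/2}$, we obtain
$$M_r=(r/\pi)^{d/2}\int F^r(t)\,dt\le r^{d/2}\sigma^{2(r-1)}.$$
For any $d$, (2.2) shows that adding the point $z_r$ increases $V$ by $(1-1/r)|z_r-t|^2$, where $t$ is the mean of the previous points. By Jensen's inequality, $M_r\le\sigma^{2(1-1/r)}M_{r-1}$. Since $M_1=1$ and $\sum_{j=2}^r1/j\le\log r$, it follows that $M_r\le r^\ell\sigma^{2(r-1)}$.

Thus $\Gamma_k\le\sigma^{-2}k^{(d/2)\wedge\ell}$, and (2.6) follows from (2.3) and (2.8). Doob's inequality for the submartingale $\|S_j\|_\infty^{2k}$ then gives (2.7). □

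The harmonic sum in this proof is the source of the iterated logarithm. For mixtures, the recursion has to be symmetrized.

**LEMMA 2.2.** – *As $\sigma\to0$, we have $\log\Gamma_k\le(1+o(1))L$, uniformly in $d$, in $P$ with $\sigma(P,1)\le\sigma$, and in $k\le\ell\log^2\ell$.*

*Proof.* – If $d<\infty$, then
$$e^{-V_b(z)}=(B/\pi)^{d/2}\int e^{-\sum b_i|z_i-t|^2}dt,\qquad B^{d/2}\le r^{d/2}\sum_ib_i^{d/2}.$$
In the $i$-th resulting term, integrate first over the pairs $(b_j,z_j)$, $j\ne i$, and then over $t$. This gives $M_r\le r^{1+d/2}\sigma^{2(r-1)}$, which proves the lemma for $d\le p\ell$.

For $d>p\ell$, fix $\varepsilon>0$. There are an integer $q\ge2$ and numbers $0<\gamma<1$, $c\ge0$ such that
$$\psi\big((1-1/q)y\big)\ge\gamma\psi(y)-c\quad\text{for all }y\ge0,\qquad q(1-\gamma)\le p/2+\varepsilon.$$
For $p=2$ this follows from concavity, with $\gamma=1-1/q$. Otherwise it follows from regular variation, with $q$ large and $\gamma$ slightly smaller than $(1-1/q)^{p/2}$. By Jensen's inequality,
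$$\sup_tEe^{-(1-1/q)b_1|z_1-t|^2}\le e^c\sigma^{2\gamma}=\sigma^2D,\qquad D:=e^{c+(1-\gamma)\ell}\ge1.\tag{2.9}$$

Let $r>q$. Let $V^{(i)}$ and $t^{(i)}$ be the value of $V_b$ and the barycenter when the $i$-th point is omitted. Put $Y_i=b_i|z_i-t^{(i)}|^2$, $w_i=b_i/B$ and
$$A_i=e^{-V^{(i)}-Y_i}\Big(1+\frac{e^{Y_i/q}}{rD}\Big).$$
Integrating first over $(b_i,z_i)$ and using (2.9), we get $EA_i\le(1+1/r)\sigma^2M_{r-1}$.

By (2.2), $V_b(z)=V^{(i)}+(1-w_i)Y_i$. Since $y^\lambda\le1+y$ for $y>0$ and $0\le\lambda\le1$, it follows that
$$e^{-V_b(z)}\le(rD)^{qw_i}A_i\qquad\text{whenever }w_i\le1/q.$$
As $\sum w_i=1$, at least $r-q$ indices have this property. Take the geometric mean of $r-q$ of these inequalities, and bound the geometric mean of the $A_i$ by their arithmetic mean:
$$e^{-V_b(z)}\le(rD)^{q/(r-q)}\frac1{r-q}\sum_{i=1}^rA_i.$$
Hence
$$M_r\le(rD)^{q/(r-q)}\,\frac{r+1}{r-q}\,\sigma^2M_{r-1}.$$
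Since $M_r\le1$ for $r\le q$, iteration gives
$$\log\Gamma_k\le q\ell+\big(q\log(kD)+q+1\big)(1+\log k)\le\big(p/2+\varepsilon+o(1)\big)\ell\log\ell.$$
As $\varepsilon$ is arbitrary, the lemma is proved. □

A power of $Z$ now involves Gaussian functions of many widths. We reduce their number by interpolation. Let $g$ be analytic and bounded by $1$ on the right half-plane, and let $I\subset(0,\infty)$ be a compact interval whose endpoints have ratio at most $2$. Let $\beta_0,\dots,\beta_m$ be the Chebyshev points of $I$, and $h_0,\dots,h_m$ the corresponding Lagrange polynomials. Then
$$\Big|g(\beta)-\sum_{i=0}^mh_i(\beta)g(\beta_i)\Big|\le5^{-m}\quad\text{and}\quad|h_i(\beta)|\le m+1,\qquad\beta\in I.\tag{2.10}$$
This follows from Theorems 8.2 and 15.2 in Trefethen [20], because the Bernstein ellipse of $I$ with parameter $5$ lies in the right half-plane.

**PROPOSITION 2.3.** – *For $0<\varepsilon<1$ there is $\ell_0=\ell_0(K,\varepsilon)$ with the following property. If $\sigma(P,a)\le\sigma$, $\ell\ge\ell_0$, $n\ge3$ and $k=\lceil(1+2\varepsilon)L\rceil$, then*
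$$\Pr\Big\{\max_{j\le n}\|S_j\|_\infty>\Delta+1\Big\}\le(\log n)^6e^{-\varepsilon L}\tag{2.11}$$
*and*
$$\big(E\|S_n\|_\infty^2\big)^{1/2}\le(\log n)^{3/k}\Delta+1.\tag{2.12}$$

*Proof.* – Here $C$ denotes constants that depend only on $K$. By $(G_1)$ there is an integer $J\le C\log n$ such that the restriction $\nu'$ of $\nu$ to $[2^{-J},2^J]$ has mass at least $1-1/n$. Define $S'_j$ and $Z'$ with $\nu'$ in place of $\nu$. Then $\|S_j-S'_j\|_\infty\le1$ for $j\le n$. With $B=s_1+\dots+s_k$,
$$Z'(t)^k=\iint e^{-V_s(x)/2}e^{-B|\bar x_s-t|^2/2}\,d\nu'^k(s)\,d\xi^k(x).$$

The range of $B$ is covered by $J'\le C\log(nk)$ dyadic intervals $I=[2^j,2^{j+1})$. On the closure of each of them, apply (2.10) to $\beta\mapsto e^{-\beta|\bar x_s-t|^2/2}$, with $m=\lceil k\log(3n+3k)\rceil$. This gives
$$\|Z'\|_\infty^k\le5^{-m}(N+n)^k+\sum_{I}\sum_{i=0}^m\|\Theta_{I,i}\|,\tag{2.13}$$
where, $h_i$ and $\beta_i$ being those of $I$,
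$$\Theta_{I,i}=\iint1_I(B)h_i(B)e^{-V_s(x)/2}\phi_{\beta_i}(\bar x_s)\,d\nu'^k(s)\,d\xi^k(x).$$
By (2.5) with $\sigma=1$, the $L_{2k}$ norm of $N+n$ is at most $3n+3k$. So the first term on the right of (2.13) has $L_2$ norm at most $1$.

If $B,B'\in I$, then $BB'/(B+B')\le2^j\le\beta_i$. Hence, by (2.2), $\|\Theta_{I,i}\|^2=\int g\,d\xi^{2k}$ with
$$|g(x)|\le(m+1)^2\int e^{-V_s(x)/2}\,d\nu^{2k}(s),\qquad x\in H^{2k}.$$
Given a partition $\mathcal P$ without singletons, keep only two terms from each block in the sum that defines $V_s$. This can only decrease $V_s$, and half the sum of the two weights kept has law $\rho$. Thus $\int|g_{\mathcal P}|\,dP^{|\mathcal P|}\le(m+1)^2M_{|\mathcal P|}$, and, as in (2.8),
$$E\|\Theta_{I,i}\|^2\le2(m+1)^2\Gamma_ke^{-k}\Delta^{2k}.$$

We have $\Gamma_ke^{-k}\Delta^{2k}\ge1$ for $k\ge3$, and $J'(m+1)^2\le Ck^5(\log n)^3$. So (2.13), Minkowski's inequality and (2.3) yield
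$$E\|S'_n\|_\infty^{2k}\le Ck^{10}(\log n)^6\,\Gamma_ke^{-k}\Delta^{2k}\le(\log n)^6e^{-\varepsilon L}\Delta^{2k},$$
where the last step holds for large $\ell$ by Lemma 2.2. This gives (2.12), and (2.11) follows by Doob's inequality. □

Now fix $H$ and $P$, and let $S_n$ be computed with bandwidth $a_n$. Write $\sigma_n=\sigma(P,a_n)$, $\ell_n=\log\sigma_n^{-2}$ and $L_n=L(\sigma_n,d)$. The hypothesis on the bandwidths is:

$(W)$ $\sigma_n\to0$, $n\sigma_n^2/L_n\to\infty$, and one of the following holds:

- (a) $L_n/\log n\to\infty$;
- (b) $L_n/\log\log n\to\infty$, $\{a_n\}$ is non-increasing, and $a_n\le ca_{2n}$ for some $c<\infty$.

**THEOREM 2.4.** – *For every $d\le\infty$ and every $P$, condition $(W)$ implies*
$$\limsup_{n\to\infty}\frac{\|S_n\|_\infty}{\sqrt{2n\sigma_n^2L_n}}\le1\quad\text{a.s.}$$

*Proof.* – In case (a), this follows from (2.11) and the Borel–Cantelli lemma.

In case (b), fix $0<\varepsilon<1$, let $n_j=[(1+\varepsilon)^j]$, and write $S_n^a$ to display the bandwidth. Divide the block $n_{j-1}<n\le n_j$ into groups according to the value of $i=[\ell_n/\varepsilon]$. Consider a non-empty group, let $A$ be the interval spanned by its bandwidths, and set $\sigma_{(i)}^2=e^{-i\varepsilon}$ and $L_{(i)}=L(\sigma_{(i)},d)$. Since $\sigma(P,\cdot)$ is monotone, $\sigma(P,a)\le\sigma_{(i)}$ for all $a\in A$. Moreover $A\subset[a_{n_j},ca_{n_j}]$ for large $j$.

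The range of $\beta=a^{-2}$, $a\in A$, is therefore a union of a bounded number of intervals $I$ as in (2.10). For $n\le n_j$, the function $\beta\mapsto S_n^a(t)$ is analytic and bounded by $2n_j$ on the right half-plane. So on each $I$ it is within $1$ of a polynomial of degree $m=\lceil\log(2n_j)\rceil$. By Markov's inequality for derivatives, the supremum of the modulus of such a polynomial on $I$ is at most $1+\varepsilon$ times its maximum over $O(m^2/\varepsilon)$ equally spaced points.

We apply (2.11) at these points, with $\Delta_{(i)}=\Delta(n_j,\lceil(1+2\varepsilon)L_{(i)}\rceil,\sigma_{(i)})$, and obtain
$$\Pr\Big\{\max_{n\le n_j}\sup_{a\in A}\|S_n^a\|_\infty>(1+\varepsilon)\Delta_{(i)}+5\Big\}\le Cj^8e^{-\varepsilon L_{(i)}}.$$
We have $L_{(i)}\ge i\varepsilon$, and $L_{(i)}/\log j\to\infty$ uniformly over the non-empty groups. So, for large $j$, the last bound is at most $Cj^{-2}e^{-i\varepsilon^2/2}$, which is summable in $(i,j)$. Finally, for $n$ in the group,
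$$\Delta_{(i)}\le(1+o(1))\sqrt{e^\varepsilon(1+\varepsilon)(1+2\varepsilon)}\,\sqrt{2n\sigma_n^2L_n}.$$
We conclude by the Borel–Cantelli lemma, letting $\varepsilon\to0$. □

## 3. The exact bound

For the lower bound we need Sudakov minoration with the exact constant. The proof uses Lindeberg's method with a smoothed maximum, as in Chatterjee [3] and Chernozhukov, Chetverikov and Kato [4].

**LEMMA 3.1.** – *Fix $0<\varepsilon<1$. For each $n$, let $P$ be a law, let $\sigma\le1$, and let $g_1,\dots,g_N$ be $[0,1]$-valued functions with $Pg_i^2\le\sigma^2$ and $P(g_i-g_j)^2\ge2(1-\varepsilon)\sigma^2$ for $i\ne j$. If $N\to\infty$ and $n\sigma^2/\log N\to\infty$, then*
$$E\max_{i\le N}\sum_{r=1}^n\big(g_i(X_r)-Pg_i\big)\ge(1-o(1))\sqrt{2(1-\varepsilon)n\sigma^2\log N}.$$

*Proof.* – The means $Pg_i$ lie in $[0,\sigma]$. We retain at least $N/\lceil\log N\rceil$ functions whose means differ by at most $\sigma/\log N$. Let $Y=(g_i(X)-Pg_i)_i$, and let $G$ be centered Gaussian with the same covariance. Then $E(G_i-G_j)^2\ge2(1-\varepsilon-o(1))\sigma^2$. By the Sudakov–Fernique comparison with independent variables [12, Section 3.3], $\sqrt n\,E\max_iG_i$ satisfies the stated bound.

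For $0<\beta\le1$ let $\Phi(x)=\beta^{-1}\log\sum_ie^{\beta x_i}$ and $\omega_i=\partial_i\Phi$. Then $0\le\Phi(x)-\max_ix_i\le\beta^{-1}\log N$. The third derivative of $\theta\mapsto\Phi(x+\theta y)$ is $\beta^2$ times the third central moment of $y$ under the weights $\omega_i(x+\theta y)$. Its modulus is therefore at most
$$8\beta^2\sum_i\omega_i(x+\theta y)|y_i|^3\le8\beta^2\sum_i\omega_i(x)|y_i|^3\exp\Big\{\beta\theta\Big(y_i-\sum_j\omega_j(x)y_j\Big)\Big\},$$
where Jensen's inequality was applied to the denominator of $\omega_i$.

For fixed $x$ and $0\le\theta\le1$, the expectation of this bound is at most $C\beta^2\sigma^2$. For $y=Y$ this holds because $|Y_i|\le1$, and for $y=G$ it follows from the Cauchy–Schwarz inequality. Replacing the $n$ copies of $Y$ by copies of $G$, one at a time, thus changes the expected maximum by at most $Cn\beta^2\sigma^2+\beta^{-1}\log N$. For $\beta=(\log N/(n\sigma^2))^{1/3}$ this is $o(\sqrt{n\sigma^2\log N})$. □

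The extremal laws are built from spheres. Their radius is chosen so that the maximum of $F$ has just left the center, and is attained on a whole smaller sphere.

**PROPOSITION 3.2.** – *Assume $(G_2)$ and let $0<\varepsilon<1$. For all $\sigma\le\sigma_0(K,\varepsilon)$, all $d\le\infty$ and all $a>0$, there exist a non-atomic law $P$ with $\sigma(P,a)\le\sigma$ and a finite set $T\subset H$ such that*
$$\log|T|\ge(1-\varepsilon)L\qquad\text{and}\qquad P(K_t-K_{t'})^2\ge2(1-\varepsilon)\sigma^2\quad\text{for }t\ne t'\text{ in }T.$$

*Proof.* – Let $a=1$ and $\delta=\varepsilon/4$. The positive constants $c,C,D$ below depend only on $K$ and $\varepsilon$. For a large integer $m\le d$, define $\ell'$ and $R$ by
$$\psi(R^2)=\ell'=\frac m{(1-\delta)p}.$$
Let $U$ be the uniform law on the sphere of radius $R$ in $\mathbf R^m\subset H$. Projecting $t$ onto the ball bounded by this sphere does not decrease $UK_t^2$. So the maximum $\mu$ of $UK_t^2$ over $H$ is attained at every point of a sphere $\Sigma\subset\mathbf R^m$ of radius $r\le R$, centered at $0$. Also, $\mu\ge UK_0^2=e^{-\ell'}$.

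CLAIM 1. – *For large $m$, $r\ge cR$.*

Let $t\in\mathbf R^m$ with $|t|=\tau R$, $0<\tau<1$. On the cap $\{\langle x,t\rangle\ge|t|^2\}$ we have $|x-t|^2\le(1-\tau^2)R^2$. Comparing the area of the cap with that of its base shows that its $U$-measure is at least $(1-\tau^2)^{m/2}/(2m)$. By regular variation, as $m\to\infty$,
$$\log\mu\ge-\ell'\Big[(1-\tau^2)^{p/2}-(1-\delta)\tfrac p2\log(1-\tau^2)+o(1)\Big].$$
The first two terms in the bracket add up to $1-\delta p\tau^2/2+O(\tau^4)$. Fixing $\tau$ small, we get $\log\mu\ge-(1-2c)\ell'$. On the other hand, by concavity,
$$\log\mu\le-\psi\big((R-r)^2\big)\le-(1-r/R)^2\ell'\le-(1-2r/R)\ell'.$$
This proves the claim.

CLAIM 2. – *For large $m$, if the angle $\gamma$ between $t,t'\in\Sigma$ satisfies $\sin\gamma\ge D/\sqrt m$, then $U(K_tK_{t'})\le\delta\mu$.*

By concavity and regular variation, the slope of $\psi$ on $[0,4R^2]$ is at least
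$$b_0:=\frac{\psi(8R^2)-\psi(4R^2)}{4R^2}\ge\frac{cm}{R^2}.$$
Since $|x-t'|^2-|x-t|^2=2\langle x,t-t'\rangle$, on the support of $U$ we have
$$K_tK_{t'}\le(K_t^2+K_{t'}^2)\,e^{-b_0|\langle x,t-t'\rangle|}.$$
By symmetry, $U(K_tK_{t'})\le2\mu\int e^{-b_0|\langle x,t-t'\rangle|}dQ(x)$, where $dQ=K_t^2\,dU/\mu$.

Let $x_\perp$ be the component of $x$ orthogonal to $t$. Under $Q$, given $\langle x,t\rangle$, the direction of $x_\perp$ is uniform on $S^{m-2}$, and the one-dimensional marginals of this law have density at most $\sqrt m$. So the conditional expectation of the last integrand is at most $2\sqrt m/(b_0|x_\perp|r\sin\gamma)$.

Under $U$, the variable $|x_\perp|^2/R^2$ is Beta$((m-1)/2,1/2)$, which is stochastically larger than Beta$((m-1)/2,1)$. Hence
$$U\{|x_\perp|\le\eta R\}\le\eta^{m-1},\qquad0<\eta<1.\tag{3.1}$$
Since $Q\le e^{\ell'}U$, we have $Q\{|x_\perp|\le\eta R\}\to0$ for a small constant $\eta$. Together with Claim 1, this gives
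$$U(K_tK_{t'})\le\mu\Big(\frac C{\sqrt m\sin\gamma}+o(1)\Big),$$
and Claim 2 follows.

Let $T_0$ be a maximal subset of $\Sigma$ whose pairs satisfy $\sin\gamma\ge D/\sqrt m$. By maximality and (3.1), $|T_0|\ge(\sqrt m/D)^{m-1}$. By Claim 2, $U(K_t-K_{t'})^2\ge2(1-\delta)\mu$ for $t\ne t'$ in $T_0$.

Now let $m=d\wedge[(1-\delta)p\ell]$, so that $\ell'\le\ell$. If $m\ge\ell/\log^2\ell$, we use the objects $U,\mu,T_0$ just constructed. If $m<\ell/\log^2\ell$, then $L\sim\ell$, and we take instead $U=\delta_0$, $\mu=1$ and $T_0=\{0\}$.

Form $P$ from $[\mu/\sigma^2]\ge1$ translates of $U$, each with mass $(1-\delta)\sigma^2/\mu$, and spread the remaining mass uniformly over a segment. Let $T$ be the union of the corresponding translates of $T_0$. Let the distances between the translates and the length of the segment tend to infinity. Then $\sigma^2(P,1)\to(1-\delta)\sigma^2$, and the lower limit of $P(K_t-K_{t'})^2$ is at least $2(1-\delta)^2\sigma^2$ for all $t\ne t'$ in $T$. So the two requirements on $P$ eventually hold with strict inequality. Since $K$ is uniformly continuous, they survive convolution with the uniform law on a short segment, which removes any atoms.

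In the first case $\log m\sim\log\ell$, and
$$\log|T|\ge\ell-\ell'+\tfrac12m\log m-Cm\ge(1-\delta-o(1))L.$$
In the second case $\log|T|\ge\ell-1\sim L$. □

We can now prove the main theorem.

**THEOREM 3.3.** – *Assume $(G_2)$.*

(i) *Let $1\le d_n\le\infty$ and $a_n>0$ be arbitrary. Let $\sigma_n\to0$, and suppose that $L_n=L(\sigma_n,d_n)$ satisfies $n\sigma_n^2/L_n\to\infty$ and $L_n/\log\log n\to\infty$. Then*
$$\lim_{n\to\infty}\ \sup_P\ \frac{E\|S_n\|_\infty}{\sqrt{2n\sigma_n^2L_n}}=1,\tag{3.2}$$
*where the supremum is over all laws $P$ on a space of dimension $d_n$ with $\sigma(P,a_n)\le\sigma_n$. For the Gaussian kernel, the condition $L_n/\log\log n\to\infty$ can be omitted.*

(ii) *If $d=\infty$, then (1.6) holds for every $P$ and every sequence $\{a_n\}$ satisfying $(W)$. There exist $P$ and $\{a_n\}$, with $\sigma^2(P,a_n)\sim n^{-1/2}$, for which $(W)$ holds and (1.6) is an equality.*

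*Proof.* – (i) By (2.12), uniformly in $P$,
$$E\|S_n\|_\infty^2\le(1+o(1))\,2n\sigma_n^2L_n.\tag{3.3}$$
For the Gaussian kernel we use instead (2.6) with $k=\lceil(1+\varepsilon)L_n\rceil$, which needs no condition on $\log\log n$. For the reverse inequality, take $P$ and $T$ from Proposition 3.2, and discard points so that $\log|T|\sim(1-\varepsilon)L_n$. Then apply Lemma 3.1 and let $\varepsilon\to0$.

(ii) Here $L\sim(p/2)\ell\log\ell$, so (1.6) is Theorem 2.4.

For the example, note that $\sigma(P,a)$ is continuous in $a$ and tends to $1$ as $a\to\infty$. If $P$ is non-atomic, it tends to $0$ as $a\to0$, because the square of the mass of any ball of radius $r$ is at most $\Pr\{|X_1-X_2|\le2r\}$.

Start with any non-atomic $P_0$ and with $w_1=1/4$. At step $j\ge2$, and also at step $j=1$ with $\varepsilon=1/2$ in place of $1/j$, make the following choices in order.

- Choose $n_j>n_{j-1}$ (with $n_0=1$) and put $\mu_j=n_j^{-1/2}$. Take $n_j$ so large that Proposition 3.2 applies with $\varepsilon=1/j$ and $\sigma^2=\mu_j/w_j$, and that $L(\sqrt{\mu_j/w_j},\infty)\ge(1-1/j)L(\sqrt{\mu_j},\infty)$.
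- Choose $\alpha_j>0$ with $\sigma^2(P_i,\alpha_j)\le\mu_j/j$ for all $i<j$.
- Let $P_j$ and $T_j$ be given by Proposition 3.2 for the bandwidth $\alpha_j$.
- Put $w_{j+1}=\frac12\min(w_j,\mu_j/j)$.

Let $P=\sum_{j\ge0}w_jP_j$, where $w_0=1-\sum_{j\ge1}w_j$. For $j\ge2$ we have $\sigma^2(P,\alpha_j)\le(1+2/j)\mu_j$. Also, at bandwidth $\alpha_j$,
$$P(K_t-K_{t'})^2\ge w_jP_j(K_t-K_{t'})^2\ge2(1-1/j)\mu_j\quad\text{for }t\ne t'\text{ in }T_j.$$
Since $K\ge0$, these inequalities imply $\sigma^2(P,\alpha_j)\sim\mu_j$.

Set $a_{n_j}=\alpha_j$, and for the other $n\ge2$ choose $a_n$ with $\sigma^2(P,a_n)=n^{-1/2}$. Then $(W)$ holds, with alternative (a). Let $Y_n=\|S_n\|_\infty/\sqrt{2n\sigma_n^2L_n}$. Lemma 3.1 gives $\liminf_jEY_{n_j}\ge1$, and (3.3) gives $\limsup_jEY_{n_j}^2\le1$. Hence $Y_{n_j}\to1$ in $L_2$, and a.s. along a subsequence. So $\limsup_nY_n\ge1$ a.s. □

The term in $L$ that involves the dimension is not peculiar to singular laws.

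**COROLLARY 3.4.** – *Let $K$ be the Gaussian kernel, and let $X$ be uniform on the Euclidean ball of volume one in $\mathbf R^d$, where $d=d_n$. Let $a=a_n\to0$, with $n(a\sqrt\pi)^d/(d\log(\sqrt d/a))\to\infty$. Then*
$$\sqrt{\frac{na^d}{2d\log(\sqrt d/a)}}\ \frac{\|f_n-Ef_n\|_\infty}{\|K\|_2}\longrightarrow1\quad\text{in }L_2.$$

*Proof.* – Take $\sigma^2=a^d\|K\|_2^2=(a\sqrt\pi)^d$. Then $\sigma(P,a)\le\sigma$ and $L\sim d\log(\sqrt d/a)$, so (3.3) holds.

The radius $R_d$ of the ball, which we center at $0$, is at least $c\sqrt d$. Moreover, $F(t)/\sigma^2$ is the probability that $t+aG/\sqrt2$ lies in the ball, $G$ being standard normal. By Chebyshev's inequality this probability tends to $1$ uniformly in $|t|\le R_d/2$. Also,
$$P(K_tK_{t'})=e^{-|t-t'|^2/(4a^2)}F\big((t+t')/2\big).$$
For fixed $D$, the ball $\{|t|\le R_d/2\}$ contains a $Da$-separated set with at least $(R_d/(2Da))^d=e^{(1+o(1))L}$ points. Apply Lemma 3.1 and let $D\to\infty$. The lower limit of the normalized expectations is then at least $1$, which together with (3.3) gives convergence in $L_2$. □

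So, for this law, the normalization of [8] is correct if and only if $\log d=o(\log a^{-1})$.

*Remark 3.5.* – Individual laws can behave better than the worst case. Suppose that both $K$ and $P$ are Gaussian. Then $V(X_1,\dots,X_r)$ is distributed as the sum of $r-1$ independent copies of $|X-EX|^2$, so $M_r=F(EX)^{r-1}$. By (2.8), the factor $k^{(d/2)\wedge\ell}$ can be deleted from Theorem 2.1 in every dimension. This applies, for instance, to Wiener measure on $L_2[0,1]$.

*Remark 3.6.* – The upper bounds fail for $K(x)=(1-|x|^2)_+$. Let $a=1$ and let $X$ be uniform on $\{\pm d^{-1/2}\}^d$, so that $K_t(X)=(2\langle t,X\rangle-|t|^2)_+$. The inequalities $y_+^2\le\theta^{-2}e^{\theta y}$ and $Ee^{2\theta\langle t,X\rangle}\le e^{2\theta^2|t|^2/d}$, with $\theta=d/2$, give $\sigma(P,1)\le\sigma:=2/d$.

Let $n$ be odd, and let $\tau$ have coordinates $d^{-1}\operatorname{sign}\sum_iX_{ij}$. Put $h(b)=E(2d^{-3/2}\sum_{j\le d}\zeta_j-1/d)_+$, where the $\zeta_j$ are independent signs with mean $b$. Then $ES_n(\tau)=n(h(b_n)-h(0))$, with $b_n\ge c/\sqrt n$ by Khinchin's inequality. For $b\ge0$ and large $d$,
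$$h'(b)\ge2d^{-1/2}\Pr\Big\{\sum_{j\ge2}\zeta_j\ge1+\sqrt d/2\Big\}\ge cd^{-1/2}.$$
Hence $E\|S_n\|_\infty\ge c\sqrt{n\sigma}$, which exceeds $\sigma\sqrt n$ by a power of $1/\sigma$.

## 4. The weighted bound

In this section $K$ is the Gaussian kernel, and we replace $\sigma^2$ by the local quantity $F(t)$.

In the next two lemmas, $P$ has finite support and $a=1$. Put $q_t(x)=e^{-|x-t|^2}/F(t)$ and $dQ_t=q_t\,dP$, and let $m_t$ be the mean of $Q_t$. The function $\log F(t)+|t|^2$ is convex, with gradient $2m_t$. Moreover,
$$\int e^{|x-t|^2}dQ_t=\frac1{F(t)},\qquad\text{so that}\qquad\int|x-t|^2dQ_t\le\log\frac1{F(t)}.\tag{4.1}$$
For $x_1,\dots,x_k\in H$ and $\lambda>0$, set
$$\Psi_{k,\lambda}(t)=\lambda\log F(t)+\sum_{i\le k}\log q_t(x_i).$$
If $\lambda\le k$, then $\Psi_{k,\lambda}(t)+\lambda|t|^2$ is concave. In that case $\Psi_{k,\lambda}$ has a unique maximizer $\tau$, and $\Psi_{k,\lambda}(t)\le\Psi_{k,\lambda}(\tau)-\lambda|t-\tau|^2$.

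**LEMMA 4.1.** – *For all $k\ge1$,*
$$\int\sup_t\Big[F(t)^{3\sqrt k}\prod_{i\le k}q_t(x_i)\Big]\,dP^k(x)\le1.$$

*Proof.* – For $k\le9$ the integrand is at most $1$, since $3\sqrt k\ge k$. For $k\ge10$, let $\lambda=3\sqrt{k-1}\le k-1$, $\lambda'=3\sqrt k$ and $\delta=\lambda'-\lambda$. Then $4/\lambda'\le\delta\le1$.

Fix $x_1,\dots,x_{k-1}$, and place the origin at the maximizer of $\Psi_{k-1,\lambda}$. By convexity, $\log F(t)\ge\log F(0)+2\langle m_0,t\rangle-|t|^2$. Therefore
$$\begin{aligned}\Psi_{k,\lambda'}(t)&=\Psi_{k-1,\lambda}(t)-|x_k-t|^2-(1-\delta)\log F(t)\\&\le\Psi_{k-1,\lambda}(0)+\log q_0(x_k)+\delta\log F(0)+2\langle x_k-(1-\delta)m_0,t\rangle-\lambda'|t|^2\\&\le\Psi_{k-1,\lambda}(0)+\log q_0(x_k)+\delta\log F(0)+2\big(|x_k|^2+|m_0|^2\big)/\lambda'.\end{aligned}$$
By (4.1) and Jensen's inequality,
$$\int\sup_te^{\Psi_{k,\lambda'}(t)}\,dP(x_k)\le e^{\Psi_{k-1,\lambda}(0)}F(0)^{\delta-4/\lambda'}\le\sup_te^{\Psi_{k-1,\lambda}(t)}.$$
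The lemma follows by induction. □

**LEMMA 4.2.** – *Let $P=n^{-1}\sum_{i\le n}\delta_{z_i}$, let $\varepsilon_i$ be independent Rademacher variables, and let $r\ge5$ be an integer. Then*
$$\Bigg\|\sup_t\frac{\big|\sum_{i\le n}\varepsilon_iK_t(z_i)\big|}{\sqrt n\,F(t)^{1/2-2/r}}\Bigg\|_{L_{2r^2}}\le2r.$$

*Proof.* – Let $k=r^2$, $\lambda=4r$ and $j=k-\lambda$. For $x\in H^k$ and $y\in H^j$,
$$\frac{\prod K_t(x_i)}{\prod K_t(y_i)}=c(x,y)\,e^{-\lambda|t-\zeta(x,y)|^2/2},$$
where $\zeta=(\sum x_i-\sum y_i)/\lambda$ and $\log c^2=\sum|y_i|^2-\sum|x_i|^2+\lambda|\zeta|^2$. Being the maximum of the ratio, $c$ does not depend on the choice of origin.

Define $w(x)$ by $1/w(x)=\int c(x,y)^{-2}dP^j(y)$. Consider the following vector valued functions of $y$, as elements of $L_2(P^j)$:
$$\Phi_x(y)=\frac{w(x)}{c(x,y)}\,\phi_\lambda(\zeta(x,y)),\qquad\chi_t(y)=\Big(\prod_{i\le j}K_t(y_i)\Big)\phi_\lambda(t).$$
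Then $\Phi_x$ is symmetric in $x_1,\dots,x_k$, and
$$\langle\Phi_x,\chi_t\rangle=\prod_{i\le k}K_t(x_i),\qquad\|\Phi_x\|^2=w(x),\qquad\|\chi_t\|^2=F(t)^j.\tag{4.2}$$

To estimate $w(x)$, place the origin at the maximizer of $\Psi_{k,\lambda}$. The gradient vanishes there, so $\sum x_i=jm_0$. By Jensen's inequality and (4.1),
$$\frac1{w(x)}=e^{\sum|x_i|^2}F(0)^j\int e^{-|\sum(y_i-m_0)|^2/\lambda}\,dQ_0^j(y)\ge e^{\sum|x_i|^2}F(0)^{j+j/\lambda}.$$
Thus $w(x)\le F(0)^{\lambda-j/\lambda}\prod q_0(x_i)$. Since $\lambda-j/\lambda\ge3r$, Lemma 4.1 gives $\int w\,dP^k\le1$.

Let $\gamma_i$ be independent standard complex Gaussian variables, and put $W(t)=n^{-1/2}\sum\gamma_iK_t(z_i)$. By (4.2), $W(t)^k=\langle\Theta,\chi_t\rangle$ in the complexified space, where
$$\Theta=n^{-k/2}\sum_{i_1,\dots,i_k}\gamma_{i_1}\cdots\gamma_{i_k}\Phi_{(z_{i_1},\dots,z_{i_k})}.$$
Wick's formula and the symmetry of $\Phi$ give $E\|\Theta\|^2=k!\int w\,dP^k$. Hence
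$$E\sup_t\frac{|W(t)|^{2k}}{F(t)^j}\le k!\le r^{2k}.$$
Finally, take $\varepsilon_i=\operatorname{sign}\operatorname{Re}\gamma_i$. Then $E(\gamma_i\mid\varepsilon_i)=\varepsilon_i/\sqrt\pi$, and the lemma follows from Jensen's inequality. □

We return to an arbitrary law $P$, and write $F_n(t)=n^{-1}\sum_{i\le n}K_t^2(X_i)$.

**THEOREM 4.3.** – *Let $K$ be the Gaussian kernel. There is an absolute constant $C$ such that, for all $d\le\infty$, $P$, $a$, $n$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$|S_n(t)|\le C\Big[\sqrt n\,\sigma_t\Big(\log\frac e{\sigma_t}+\sqrt u\Big)+\log^2(en)+u\Big]\quad\text{for all }t\in H,\tag{4.3}$$
*where $\sigma_t^2$ may be taken to be either $F(t)$ or $F_n(t)$.*

*Proof.* – Let $\{X'_i\}$ be an independent copy of the sample, with corresponding function $F_n'$. For an integer $r\ge5$, put $\beta=1/2-2/r$ and
$$R=\sup_t\frac{\big|\sum_{i\le n}(K_t(X_i)-K_t(X'_i))\big|}{\sqrt n\,(F_n(t)+F'_n(t))^\beta}.$$
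The denominator is unchanged when $X_i$ and $X'_i$ are exchanged. So we may insert random signs in the numerator, and Lemma 4.2, applied conditionally to each sample, gives $\|R\|_{L_{2r^2}}\le4r$.

Let $E'$ denote integration over the second sample. By the Cauchy–Schwarz and Jensen inequalities,
$$|S_n(t)|\le\sqrt n\,(E'R^2)^{1/2}\big(F_n(t)+F(t)\big)^\beta\quad\text{for all }t,$$
and by Markov's inequality $\Pr\{(E'R^2)^{1/2}>4er\}\le e^{-2r^2}$.

Take the union of these events over $r\ge r_0:=5\vee\lceil\sqrt u\rceil$. Given $t$, let $s^2=(F_n(t)+F(t))/2$ and use $r=r_0\vee\lceil\log(1/s)\rceil$, for which $s^{-4/r}\le e^4$. It follows that, with probability at least $1-e^{-u}/2$,
$$|S_n(t)|\le C\sqrt n\,s\big(\log(e/s)+\sqrt u\big)\quad\text{for all }t.\tag{4.4}$$

The right side of (4.4) increases with $s\in(0,1]$. Also, $K^2$ is the Gaussian kernel with bandwidth divided by $\sqrt2$, and $K^4\le K^2$. So, outside a second event of probability at most $e^{-u}/2$, the right side of (4.4) also bounds $n|F_n(t)-F(t)|$ for all $t$. Then
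$$\big|\sqrt{F_n(t)}-\sqrt{F(t)}\big|\le Cn^{-1/2}\big(\log(e/s)+\sqrt u\big).$$
With $s_0^2=F_n(t)\wedge F(t)$, this gives $s_0\le s\le s_0+Cn^{-1/2}(\log(e/s)+\sqrt u)$. Substituting in (4.4),
$$|S_n(t)|\le C\sqrt n\,s_0\big(\log(e/s_0)+\sqrt u\big)+C\big(\log(e/s)+\sqrt u\big)^2.$$
This implies (4.3) if $s\ge1/n$. If $s<1/n$, then $|S_n(t)|\le2ns\le2$. □

*Remark 4.4.* – The factor $\log(e/\sigma_t)$ in (4.3), with $\sigma_t^2=F(t)$, cannot be replaced by a function of smaller order. Let $a=1$, and let $P$ be uniform on $Re_1,\dots,Re_d$, where the $e_i$ are orthonormal. Fix $n$ and $R$, and let $d\to\infty$. With probability tending to $1$, the observations are distinct. In that case, at $t=n^{-1/2}\sum_{i\le n}X_i$, the function $K_t$ equals $e^{-R^2+R^2/\sqrt n}$ at the observations and $e^{-R^2}$ at the other atoms. So $\sigma_t\to e^{-R^2}$, and
$$S_n(t)=n(1-n/d)\,e^{-R^2}\big(e^{R^2/\sqrt n}-1\big)\ge(1-o(1))\sqrt n\,\sigma_t\log(1/\sigma_t).$$
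For large $R$, and $n$ large in terms of $R$, this dominates the remaining terms in (4.3). Thus, for the Gaussian kernel in unrestricted dimension, the cost of uniformity in $t$ is $\sqrt{2\ell\log\ell}$ when the deviation is measured against the largest value $e^{-\ell}$ of $F$. It is of order $\ell$ when the deviation is measured against a local value $F(t)=e^{-\ell}$.

## REFERENCES

[1] G. Biroli, M. Mézard, Kernel density estimators in large dimensions, arXiv:2408.05807, 2024.

[2] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[3] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213, 2005.

[4] V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, Ann. Statist. 41 (2013) 2786–2819.

[5] P. Deheuvels, Uniform limit laws for kernel density estimators on possibly unbounded intervals, in: Recent Advances in Reliability Theory, Birkhäuser, Boston, 2000, pp. 477–492.

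[6] U. Einmahl, D. Mason, An empirical process approach to the uniform consistency of kernel-type function estimators, J. Theoret. Probab. 13 (2000) 1–37.

[7] F. Ferraty, A. Laksaci, A. Tadj, P. Vieu, Rate of uniform consistency for nonparametric estimates with functional variables, J. Statist. Plann. Inference 140 (2010) 335–352.

[8] E. Giné, A. Guillou, Rates of strong uniform consistency for multivariate kernel density estimators, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002) 907–921.

[9] E. Giné, V. Koltchinskii, J. Zinn, Weighted uniform consistency of kernel density estimators, Ann. Probab. 32 (2004) 2570–2605.

[10] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola, A kernel two-sample test, J. Mach. Learn. Res. 13 (2012) 723–773.

[11] J. Kim, J. Shin, A. Rinaldo, L. Wasserman, Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension, in: Proc. 36th International Conference on Machine Learning, 2019; arXiv:1810.05935.

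[12] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[13] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Statist. Probab. Lett. 127 (2017) 111–119.

[14] F. Portier, A uniform relative deviation inequality for VC-subgraph classes, arXiv:2607.11719, 2026.

[15] I.J. Schoenberg, Metric spaces and completely monotone functions, Ann. of Math. 39 (1938) 811–841.

[16] Yu.M. Shtarkov, Universal sequential coding of single messages, Problems Inform. Transmission 23 (1987) 175–186.

[17] B.W. Silverman, Weak and strong uniform consistency of the kernel estimate of a density and its derivatives, Ann. Statist. 6 (1978) 177–184.

[18] W. Stute, The oscillation behavior of empirical processes: the multivariate case, Ann. Probab. 12 (1984) 361–379.

[19] M. Talagrand, Sharper bounds for Gaussian and empirical processes, Ann. Probab. 22 (1994) 28–76.

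[20] L.N. Trefethen, Approximation Theory and Approximation Practice, SIAM, Philadelphia, 2013.
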